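# The critical interpolation scale in wavelet identification of nonlinearities in Hammerstein systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The error moments of the wavelet quotient algorithm for Hammerstein systems are examined when the wavelets are read from a binary table with interpolation scale $H$. Exact arithmetic, an i.i.d. input and a nondegenerate noise are assumed, and $n$ denotes the number of measurements per unit length of the finest wavelet scale. For Daubechies wavelets with at least two vanishing moments, the algorithm attains the optimal mean square rate, with no floor on its denominator, for all $H$ between the known logarithmic rule and $cn$. Its mean square error grows exponentially once $H\ge Cn$, and is infinite if exact wavelets are used. The cause is arithmetic. Let a Hölder continuous orthonormal wavelet have at least three vanishing moments and a filter of transcendence degree $d$ satisfying a generic Diophantine condition, and let the noise have all moments. Then, for $H$ above the logarithmic rule, all error moments have the optimal order if and only if $H=o(n^{1/(d+1)})$.**

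## I. INTRODUCTION AND PRELIMINARIES

The nonlinearity of a Hammerstein system can be recovered by a quotient of two wavelet expansions [2]. Since compactly supported wavelets are conveniently evaluated only on binary grids, Śliwiński and Hasiewicz [1] replaced them by piecewise-constant interpolators. They proved that the optimal rate *in probability* is retained when the interpolation scale $H$ is large enough. In that analysis the table is only a source of error, and a finer table can only help. We ask whether this remains true for the *mean* error.

The difficulty lies in the denominator, whose kernel changes sign and which can therefore come arbitrarily close to zero. Infinite moments of random-design smoothers are a known phenomenon [3], [4], usually treated by a ridge or a truncation [4], [5]. For unmodified quotients, Doukhan and Lang [6] obtained optimal moment bounds with nonnegative kernels, which restricts the usable smoothness to two. They point out that their method does not handle signed kernels.

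We show that the table itself removes the difficulty. Its entries are polynomials in the filter coefficients, so a nonzero sum of entries cannot be too small. A similar separation is the content of Garsia's lemma on Bernoulli convolutions [7]. For Daubechies wavelets this gives optimal moment bounds for an unmodified signed quotient, at any smoothness the wavelet can exploit. The protection weakens as the table is refined. The main contribution is the order of the scale at which it is lost, which turns out to depend on the transcendence degree of the filter.

**Hammerstein system.** The measurements $(x_k,y_k)$, $k=1,\dots,N$, satisfy
$$y_k=\sum_{i\ge0}\lambda_i m(x_{k-i})+z_k=\mu(x_k)+\sum_{i\ge1}\lambda_i m_0(x_{k-i})+z_k,$$
where $m_0=m-Em(x_1)$, and $\mu(x)=E(y_k\mid x_k=x)$ is to be identified on a compact interval $I$ of positive length. We assume the following.

1. The input is i.i.d. with a bounded density $f$, the nonlinearity $m$ is bounded, and $\sum|\lambda_i|<\infty$.
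2. The noise is $z_k=\sum_{i\ge0}\rho_i\varepsilon_{k-i}$, with $\sum|\rho_i|<\infty$ and $\rho_0\ne0$. The $\varepsilon_k$ are i.i.d., zero-mean, nondegenerate and independent of the input. Whenever a moment of order $q\ge1$ is considered, $E|\varepsilon_1|^{\max(q,2)}<\infty$.
3. The real orthonormal scaling function $\varphi$ is supported in $[0,L]$, has integral one, and is Hölder with exponent $\eta\in(0,1]$. The wavelet $\psi$ has $p$ vanishing moments.
4. In a neighborhood of $I$, $f$ is positive, and $f$ and $m$ have Hölder smoothness $\gamma$, where $0<\gamma\le p$.

The *filter* $h$ is normalized by
$$\varphi(v)=\sum_{l=0}^Lh_l\varphi(2v-l),\qquad \psi(v)=\sum_l(-1)^lh_{1-l}\varphi(2v-l).$$
As usual, $\varphi_{jl}(x)=2^{j/2}\varphi(2^jx-l)$, and likewise for $\psi$.

**The reference algorithm.** Put
$$K=\Big\lfloor\frac{\log_2N}{2\gamma+1}\Big\rfloor,\qquad n=N2^{-K}\asymp N^{2\gamma/(2\gamma+1)},\qquad \Phi(u,v)=\sum_l\varphi(u-l)\varphi(v-l).$$
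The estimate of [2] is
$$\hat\mu_K(x)=\frac{\sum_kw^0(x_k)y_k}{\sum_kw^0(x_k)},\qquad w^0(t)=\Phi(2^Kx,2^Kt).\tag{1}$$
A quotient with zero denominator is set to zero.

**The computational algorithm.** Let $[t]_j=2^{-j}\lfloor2^jt+1/2\rfloor$ and $\bar t=[t]_{H+2K}$, and fix an initial scale $M\ge0$. The algorithm of [1] computes coefficients at scale $K$ from the table, applies the fast wavelet transform, and synthesizes with the interpolators. Its output $\bar\mu_K^H(x)$ is the quotient (1) with $w^0$ replaced by
$$w(t)=2^{-K}\Big\{\sum_l\varphi_{Ml}([x]_{H+2M})\varphi_{Ml}(\bar t)+\sum_{j=M}^{K-1}\sum_l\psi_{jl}([x]_{H+2j})\psi_{jl}(\bar t)\Big\}.\tag{2}$$
The rule proposed in [1] is $H=H_0:=\lfloor\gamma K/\eta\rfloor$. We write
$$\mathcal R_q(x)=E\,|\bar\mu_K^H(x)-\mu(x)|^q,$$
and call the algorithm *$q$-optimal* if $\sup_{x\in I}\mathcal R_q(x)=\mathcal O(n^{-q/2})$. This is the best possible nonparametric rate [8].

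Positive constants $c,C$ may change from line to line. They do not depend on $N$, $H$ or $x$, and dependence on $q$ is shown by a subscript.

## II. THE CRITICAL INTERPOLATION SCALE

**Arithmetic of the filter.** Let $d$ be the transcendence degree of the field $F=\mathbb Q(h_0,\dots,h_L)$. Thus $d=0$ means that the filter is algebraic. For a nonzero integer polynomial $P$, let $\tau(P)=1+\deg P+\ln\|P\|_1$, where $\|P\|_1$ is the sum of the moduli of its coefficients.

We say that the filter has *type* $\kappa\ge1$ if it is algebraic over $\mathbb Q(\theta)$ for some finite, possibly empty, real tuple $\theta$ such that
$$|P(\theta)|\ge\exp\{-C\tau(P)^\kappa\}\quad\text{for all nonzero integer polynomials }P.\tag{3}$$
Algebraic filters have type 1. For Lebesgue almost every $\theta\in\mathbb R^d$, (3) holds with $\kappa=d+1$. This is a theorem of Nesterenko [9] for $d=1$ and of Mikhailov [10] in general.

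**Convergence rate.** A table that is not too fine keeps all available moments under control.

*Proposition 1:* Let the filter have type $\kappa$, and let $q\ge1$. There is $c_q>0$ such that the algorithm is $q$-optimal whenever $H_0\le H\le c_qn^{1/\kappa}$.

*Proof:* See Appendix. ∎

**Divergence.** The property just stated is not inherited from the reference algorithm, which does not have it.

*Proposition 2:* Let $p\ge3$, or let $\varphi$ be the four-tap Daubechies scaling function. For all large $N$ and all $x\in I$:

(a) $E|\hat\mu_K(x)-\mu(x)|^q=\infty$ for $q\ge1/\eta$;

(b) if $H\ge(2/\eta)\log_2N$, then $\mathcal R_q(x)\ge c_q2^{(q\eta-1)H}e^{-Cn}$.

*Proof:* See Appendix. ∎

For a transcendental filter, high moments diverge much earlier.

*Proposition 3:* Let $p\ge3$ and $d\ge1$. There is $q_0$ such that, for $q\ge q_0$, every dyadic rational $x\in I$, all large $N$ and $H\ge H_0$,
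$$\mathcal R_q(x)\ge c_q\exp\{cq\min(H^{d+1},nH)-Cn\}.$$

*Proof:* See Appendix. ∎

Together these bounds locate the critical scale.

*Theorem 4:* Let $p\ge3$, or let $\varphi$ be the four-tap Daubechies scaling function, and let $H\ge H_0$.

(i) Suppose that the filter is algebraic and $\eta>1/2$. There are $0<c<C$ such that the mean square error is $\mathcal O(N^{-2\gamma/(2\gamma+1)})$ uniformly on $I$ if $H\le cn$. If $H\ge Cn$ and $N$ is large, it exceeds $e^n$ at every point of $I$.

(ii) Suppose that the filter has transcendence degree $d$ and type $d+1$, and that the noise has all moments. Then the algorithm is $q$-optimal for every $q$ if and only if
$$H=o\big(n^{1/(d+1)}\big).\tag{4}$$

*Proof:* Part (i) follows from Propositions 1 and 2(b) with $q=2$. Sufficiency in (ii) follows from Proposition 1. If (4) fails, then $H\ge\sigma n^{1/(d+1)}$ along a subsequence, for some $\sigma>0$. For $q$ large enough, Proposition 2(b) when $d=0$, or Proposition 3 when $d\ge1$, gives $\mathcal R_q(x)\ge c_qe^n$ along this subsequence at a dyadic $x\in I$. ∎

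*Remark 1:* The necessity of (4) does not use the type. Hence, among wavelets with $p\ge3$ and for noise with all moments, the algorithm is optimal in all moments at the scale $H=\lfloor\sqrt n\rfloor$ *exactly when the filter is algebraic*.

**Exceptional filters.** Some arithmetic assumption is needed in Proposition 1, even for $H=H_0$.

*Proposition 5:* Let $\varphi_s$, with $s$ in an open interval, satisfy Assumption 3 with common $L$, $\eta$ and $p\ge3$. Suppose that $s\mapsto\varphi_s(v)$ is continuous for each $v$, and that $s\mapsto\varphi_s$ is constant on no subinterval. Fix a dyadic rational $x\in I$, scales $H=H_N\to\infty$, and any numbers $A_N$. Then, for all $s$ in a dense $G_\delta$ set, $\mathcal R_1(x)>A_N$ for infinitely many $N$.

*Proof:* See Appendix. ∎

## III. EXAMPLES

Daubechies filters are spectral factors of polynomials with rational coefficients, so they are algebraic. One can take $\eta=0.55$ for $p=2$ and $\eta=1$ for $p\ge3$ [11, Ch. 7]. Theorem 4 and Proposition 2(a) with $q=2$ therefore apply to all of them with $p\ge2$.

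The experiments in [1] use $p=3$ and $H=K=\lfloor\frac13\log_2N\rfloor$, which corresponds to $\gamma=1$. With these settings:

- the computational algorithm has mean square error $\mathcal O(N^{-2/3})$;
- the reference algorithm has infinite mean absolute error for all large $N$;
- the mean square error passes from optimal to exponentially large at $H\asymp N^{2/3}$.

Every value of $d$ occurs. Fix $p\ge3$, put $y=\sin^2(\xi/2)$, and take the minimum-phase factor of
$$\Big|\sum_lh_le^{il\xi}\Big|^2=4(1-y)^p\Big[\sum_{l<p}\binom{p-1+l}{l}y^l+y^p\sum_{i=1}^d\theta_i(\tfrac12-y)^{2i-1}\Big];$$
see [11, Sec. 6.1]. For small $\theta$ the bracket is positive on $[0,1]$, and $h$ is close to the Daubechies filter. The scaling function is then orthonormal. The contraction condition (12) below persists, so the scaling function is also Hölder continuous and depends continuously on $\theta$; *cf.* [12].

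Here $h$ is algebraic over $\mathbb Q(\theta)$, and $\theta_i\in F$. So (4) is the exact condition for almost every small $\theta$. For $d=1$, Proposition 5 shows that a topologically generic member of the same family has unbounded mean error under the rule $H=H_0$.

## IV. FINAL REMARKS

For Daubechies wavelets, the rule of [1] is safe in a stronger sense than was known, and no threshold has to be tuned in the denominator. The critical scale lies far beyond any table one would store. It marks the point at which the algorithm stops benefiting from the discreteness of the table and begins to behave like (1).

The lower bounds come from events of exponentially small probability. They are consistent with convergence in probability, and would not ordinarily be seen in simulations. All statements concern exact arithmetic.

Two questions are not settled here. One is the sharp constant in Theorem 4(i). The other is whether Proposition 3 holds for $q=2$.

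## APPENDIX – PROOFS

**Table entries.** For a polynomial $g$, write $g_{[j]}(z)=\prod_{i=0}^{j-1}g(z^{2^i})$. Let $h(z)=\sum h_lz^l$ and $h_{[j]}(z)=\sum_lh_{j,l}z^l$. Iterating the scaling equation gives $\varphi(v)=\sum_lh_{j,l}\varphi(2^jv-l)$. By orthonormality, uniformly in $l$,
$$h_{j,l}=\int\varphi(2^{-j}(v+l))\varphi(v)\,dv=\varphi(2^{-j}l)+\mathcal O(2^{-\eta j}).\tag{5}$$

The values $\phi_i=\varphi(i)$, $0\le i\le L$, solve the linear system $\phi_i=\sum_lh_{2i-l}\phi_l$, $\sum_l\phi_l=1$. Any solution satisfies $\phi_i=\sum_lh_{j,2^ji-l}\phi_l$, which tends to $\varphi(i)$ by (5). The solution is therefore unique, and $\phi_i\in F$.

We call the $h_l$ and $\phi_l$ the *generators*. Each value $\varphi(2^{-j}i)=\sum_lh_{j,i-l}\phi_l$ is an integer polynomial in the generators, homogeneous of degree $j+1$, with norm at most $(L+1)^{j+1}$.

*Lemma 6:* If the filter has type $\kappa$ and $\beta$ is the tuple of generators, then each nonzero integer polynomial $P$ satisfies $P(\beta)=0$ or $|P(\beta)|\ge\exp\{-C\tau(P)^\kappa\}$.

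*Proof:* This is the usual norm argument behind Liouville's inequality. Fix a basis of $\mathbb Q(\theta,\beta)$ over $\mathbb Q(\theta)$. The matrices of multiplication by the generators have a common denominator $Q(\theta)$, with $Q$ an integer polynomial. Multiplication by $\alpha=Q(\theta)^{\deg P}P(\beta)$ thus has a matrix whose entries are integer polynomials in $\theta$ of size $\mathcal O(\tau(P))$.

If $\alpha\neq0$, the determinant is nonzero, and by (3) its modulus is at least $\exp\{-C\tau(P)^\kappa\}$. As a real matrix it has $\alpha$ as an eigenvalue, and all its eigenvalues are at most $e^{C\tau(P)}$ in modulus. The claim follows. ∎

**Weights.** If $[x]_{H+2j}$ is replaced by $x$ at all levels, (2) becomes $w^0(\bar t)$. At each level only boundedly many translations contribute, so Hölder continuity gives
$$|w(t)-w^0(t)|\le C\sum_{j=M}^K2^{j-K}2^{-\eta(H+j)}\mathbf 1\{|t-x|\le C2^{-j}\}.$$
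The term $j=K$ accounts for the rounding of $t$. Consequently,
$$\|w-w^0\|_\infty\le C2^{-\eta H},\qquad\|w-w^0\|_1\le C2^{-K-\eta H}.\tag{6}$$
We also use polynomial reproduction:
$$\int\Phi(u,v)P(v)\,dv=P(u)\qquad(\deg P<p).\tag{7}$$
Throughout, $D=\sum_kw(x_k)$ denotes the denominator.

**Proof of Proposition 1.** It suffices to take $q\ge2$. By (6), $|w|\le C$ and $E|w(x_1)|\le C2^{-K}$. Since $2^{-\eta H}\le C2^{-\gamma K}\le Cn^{-1/2}$, Taylor's formula with (6) and (7) gives, uniformly on $I$,
$$2^KEw(x_1)=f(x)+\mathcal O(n^{-1/2}),\qquad 2^KE\,w(x_1)[\mu(x_1)-\mu(x)]=\mathcal O(n^{-1/2}).$$

When $D\ne0$, the error equals $U/D$, where
$$U=\sum_kw(x_k)[\mu(x_k)-\mu(x)]+\sum_{i\ge1}\lambda_i\sum_kw(x_k)m_0(x_{k-i})+\sum_{i\ge0}\rho_i\sum_kw(x_k)\varepsilon_{k-i}.$$
The first sum has independent terms and mean $\mathcal O(\sqrt n)$. For each $i$, the inner sum involving $m_0$ splits, according to the parity of $\lfloor k/i\rfloor$, into two sums of independent centered terms. The inner sums involving $\varepsilon$ have independent centered terms.

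All these terms have absolute moments of orders $2$ and $q$ at most $C_q2^{-K}$. The inequalities of Rosenthal and Minkowski yield $E|U|^q\le C_qn^{q/2}$. Also $E(|U|^q\mid\text{input})\le C_qN^q$.

By Bernstein's inequality, $\Pr\{D<nf(x)/2\}\le e^{-cn}$. By (2), $2^KD$ is an integer polynomial in the generators of size $\mathcal O(H+\log N)$. Lemma 6 shows that either $D=0$ or $|D|\ge\exp\{-C(H+\log N)^\kappa\}$. Hence
$$\mathcal R_q(x)\le C_qn^{-q/2}+C_qN^q\exp\{Cq(H+\log N)^\kappa-cn\}.$$
The last term is exponentially small if $H\le c_qn^{1/\kappa}$ with $c_q$ small enough. ∎

**Proof of Proposition 2.** Among the measurements, $\varepsilon_N$ enters only $y_N$. Since $\inf_aE|\varepsilon_N+a|^q>0$, conditioning on everything else gives
$$\mathcal R_q(x)\ge c_qE\big[|w(x_N)/D|^q;\ D\ne0\big].\tag{8}$$
The same bound holds for the reference algorithm, with $w^0$ in place of $w$.

The function $\Phi(u,\cdot)$ takes both signs for every $u$. For $p\ge3$ this follows from (7) with $P=1$ and $P(v)=(v-u)^2$. For the four-tap function, let $l$ be the largest integer with $\varphi(u-l)\ne0$. Then $\Phi(u,v)=\varphi(u-l)\varphi(v-l)$ for $v\ge l+2$, while $\varphi(5/2)=h_3\varphi(2)\neq0$ and $h_3<0$.

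By continuity and periodicity, there is $a>0$ such that, for every $u$, the maximum $e^+$ and minimum $e^-$ of $\Phi(u,\cdot)$ satisfy $e^+\ge a$ and $e^-\le-a$. Take $u=2^Kx$, and let $v^\pm$ be points where these extrema are attained. Dirichlet's approximation theorem gives positive integers $i^\pm\le C$ with $|i^+e^++i^-e^-|\le a/4$.

Consider the following event for $x_2,\dots,x_N$. Of the last $i^++i^-$ inputs, the first $i^+$ have $2^Kx_k$ in a small neighborhood of $v^+$, and the rest have it in a small neighborhood of $v^-$. These neighborhoods have fixed length. All the other inputs satisfy $|2^Kx_k-u|>L$. This event has probability at least
$$(c2^{-K})^C(1-C2^{-K})^N\ge e^{-Cn}.$$
If the neighborhoods are small enough, then on this event
$$\Big|\sum_{k\ge2}w^0(x_k)\Big|\le a/3,\qquad|w^0(x_N)|\ge a/2.$$
Fix such inputs, and let $v=2^Kx_1$ move from $v^+$ to $v^-$.

(a) The reference denominator passes from a positive to a negative value. Before its first zero $v^*$, it is positive and at most $C|v-v^*|^\eta$. The density of $x_1$ is bounded below there, so the expectation in (8) diverges for $q\eta\ge1$.

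(b) By (6), $N\|w-w^0\|_\infty\to0$. Hence $D$ also passes from a positive to a negative value, and $|w(x_N)|\ge a/3$. As a function of $x_1$, $D$ is constant on cells of length $2^{-H-2K}$, with jumps at most $C2^{-\eta H}$. So $0<D\le C2^{-\eta H}$ on some cell. Now (8) gives
$$\mathcal R_q(x)\ge c_qe^{-Cn}2^{-H-2K}2^{q\eta H},$$
and $2^{-2K}$ is absorbed into $e^{-Cn}$. ∎

**Dyadic evaluation points.** Put $J=H+K$ and
$$W(v)=\Phi(0,v)=\sum_l\phi_l\varphi(v+l).$$
If $x$ is dyadic and $H\to\infty$, then $w(t)=W([2^K(t-x)]_J)$ for large $N$. By an *entry of depth $j$* we mean a number $W(v)$ with $v\in2^{-j}\mathbb Z\cap[-L,L]$.

Suppose that $D_0\ne0$ is a sum of $r\le N$ entries of depth $J$, one of which has modulus at least $c$. Place $r$ inputs in the corresponding cells, with $x_N$ in the cell of that entry. Place all other inputs at distance more than $(L+1)2^{-K}$ from $x$. Then (8) gives
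$$\mathcal R_q(x)\ge c_q\,e^{-CrJ-Cn}\,|D_0|^{-q}.\tag{9}$$

The Fourier transform of $W$, like that of $\varphi$, vanishes to order $p$ at the nonzero multiples of $2\pi$. Poisson summation and (7) give $\sum_iP(v+i)W(v+i)=P(0)$ for $\deg P<p$. For $p\ge3$, the choices $P=1$ and $P(v)=4v^2-1$ yield
$$\sum_iW(v+i)=1,\qquad\sum_i4i(i+1)W(i+\tfrac12)=-1.\tag{10}$$
All coefficients in (10) are nonnegative integers. Thus $1$, $-1$ and the negative of any entry of depth $J\ge1$ are sums of boundedly many entries of depth $J$. The representation of $-1$ contains an entry of modulus at least $c$.

**Proof of Proposition 5.** On a subinterval $V$, the function $W_s$ cannot be independent of $s$. Otherwise, with $\phi_s(z)=\sum_l\varphi_s(l)z^l$, the product $\phi_s(z)\phi_s(1/z)=\sum_iW_s(i)z^i$ would be independent of $s$. This leaves finitely many choices for $\phi_s$, so $\phi_s$ would be constant by continuity. Convolution with a fixed nonzero finite sequence is injective on compactly supported functions, so $\varphi_s$ would be constant too.

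Hence $W_s(v)$ is nonconstant on $V$ for some dyadic $v$. For suitable integers $l\ge1$ and $i$, the continuous function $D_0(s)=lW_s(v)-i$ has a zero in $V$ without vanishing identically. It therefore takes arbitrarily small nonzero values on open subsets of $V$.

By (10), $D_0(s)=D_0(s)+1+(-1)$ is a sum of entries at fixed dyadic positions, one of which has modulus at least $c$. The constants in (9) can be chosen independently of $s$. So, for every large $N$, the interior of $\{s:\mathcal R_1(x)>A_N\}$ meets $V$. For each $N_0$, the union of these interiors over $N\ge N_0$ is thus open and dense. Baire's theorem completes the proof. ∎

**The rank of the table.** Proposition 3 requires a very small nonzero sum of few entries. We first show that the table contains at least of order $j^d$ independent entries of depth $j$. We then show that each of them contributes a number of bits proportional to the depth. The first step uses a recursion of the Sauer–Shelah kind.

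*Lemma 7:* Let $Y$ be an irreducible complex affine variety of dimension $s$ and degree at most $\Delta$. Let its points be polynomials $g$ of degree at most $L$, with $g(1)=2$ and with no pair of zeros $\pm z\ne0$. For $|\zeta|\ne0,1$, let $\operatorname{rk}(Y,\zeta,j)$ be the dimension of the span of the functions $g\mapsto g_{[j]}(z)$ on $Y$, over all $z$ with $z^{2^j}=\zeta$. If $B$ is an integer with $2^{B-L}>L\Delta$, then
$$\operatorname{rk}(Y,\zeta,iB)\ge\binom is.$$

*Proof:* The iterated square roots of $\zeta$ form a binary tree with distinct nodes. Given $g\in Y$, say that a node $z$ at level $j$ *survives* if $g_{[j]}(z)\ne0$. A surviving node has at least one surviving child, and at most $L$ levels contain a zero of $g$. So at least $\max(1,2^{j-L})$ nodes survive at level $j$. In particular the rank is always at least one, which settles the cases $s=0$ and $i=0$.

Let $s\ge1$. In the projective space of polynomials, the part of the closure of $Y$ at infinity, where $g(1)=0$, has at most $\Delta$ components, each of dimension $s-1$. Each component lies in at most $L$ of the hyperplanes $\{g(z)=0\}$. We can therefore choose a node $a$ at level $B$ which survives for some $g\in Y$, and whose hyperplane contains none of these components.

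The section of the closure by $\{g(a)=0\}$ has pure dimension $s-1$ and no component at infinity. It thus provides an irreducible $Y'\subset Y$, of dimension $s-1$ and degree at most $\Delta$, on which $g(a)=0$. Choose a node $a'$ at level $B$ that survives for some point of $Y'$.

For $z^{2^j}=a$ we have $g_{[j+B]}(z)=g_{[j]}(z)g_{[B]}(a)$. These functions span a space of dimension $\operatorname{rk}(Y,a,j)$, because $Y$ is irreducible, and they vanish on $Y'$. The functions belonging to the descendants of $a'$ span, after restriction to $Y'$, a space of dimension $\operatorname{rk}(Y',a',j)$. Hence
$$\operatorname{rk}(Y,\zeta,j+B)\ge\operatorname{rk}(Y,a,j)+\operatorname{rk}(Y',a',j).$$
Induction and Pascal's rule finish the proof. ∎

**Sums of entries.**

*Lemma 8:* Let $d\ge1$. There is $c>0$ such that, for all large $J$ and all integers $1\le r\le cJ^d$, the sums of $r$ entries of depth $J$ take at least $e^{crJ}$ distinct values.

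*Proof:* *Step 1: entries as analytic functions.* Choose a transcendence basis $\theta=(\theta_1,\dots,\theta_d)$ among the $h_l$, and write $F=\mathbb Q(\theta,\omega)$. Let $G(X,T)$ be an irreducible integer polynomial with $G(\theta,\omega)=0$. Then $\partial_TG(\theta,\omega)\ne0$, so there is a holomorphic branch $\omega(X)$ near $\theta$, real for real $X$.

Substituting $(X,\omega(X))$ for $(\theta,\omega)$ embeds $F$ in the ring of holomorphic germs at $\theta$. All algebraic identities among the generators are preserved. On a small polydisc $\Omega$ about $\theta$, we have $\partial_TG\neq0$ along the branch, and the generators become bounded functions of the form $P(X,\omega(X))/Q(X)$. Here $P$ and $Q$ are integer polynomials, and $Q$ is common to all generators and has no zeros in $\Omega$.

*Step 2: adjacent entries remain close on $\Omega$.* Write $h(z)=(1+z)b(z)$ and $\phi(z)=\sum_l\phi_lz^l$. Then
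$$(1-z)h_{[j]}(z)=(1-z^{2^j})b_{[j]}(z),\qquad\sum_iW(2^{-j}i)z^i=\phi(z^{-2^j})h_{[j]}(z)\phi(z).\tag{11}$$
By (5), the coefficients of $(1-z)h_{[j]}$ are $\mathcal O(2^{-\eta j})$. So are those of $b_{[j]}$, since its degree is less than $L2^j$.

Let $S_b$ be the operator $g(z)\mapsto b(z)g(z^2)$ on bounded coefficient sequences. The norm of $S_b^j$ is at most $L$ times the largest modulus of a coefficient of $b_{[j]}$. Hence, for some $j_0$,
$$\|S_b^{j_0}\|<1/2.\tag{12}$$
Shrink $\Omega$ so that (12) holds throughout it. Since $b_{[J]}=S_b^J1$, it follows from (11) that adjacent entries of depth $J$ differ by at most $C2^{-J/j_0}$, uniformly on $\Omega$.

*Step 3: for large $j$, at least $cj^d$ entries of depth $j$ are linearly independent functions on $\Omega$.* There are finitely many dyadic $t_\nu\in[0,L]$ and numbers $\beta_\nu\in F$ such that
$$\sum_\nu\beta_\nu\varphi(t_\nu-l)=\delta_{0l}\quad\text{for all }l.$$
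Indeed, if there were no real solution, some combination $\sum a_l\varphi(\cdot-l)$ with $a_0\ne0$ would vanish at all dyadic points of $[0,L]$. Integrating it against $\varphi$ gives a contradiction. A real solution implies a solution over $F$, because the linear system has coefficients in $F$. Let all $t_\nu$ belong to $2^{-j_1}\mathbb Z$.

We have $W=\sum_ia_{j,i}\varphi(2^j\cdot-\,i)$, where $\sum_ia_{j,i}z^i=\phi(z^{-2^j})h_{[j]}(z)$. Therefore
$$a_{j,i}=\sum_\nu\beta_\nu W(2^{-j}(i+t_\nu)).$$
So the complex span of the germs $a_{j,i}$ has dimension at most a constant times that of the entries of depth $j+j_1$.

Fix $\zeta$ with $|\zeta|\ne0,1$ and $\phi(1/\zeta)\ne0$. The span of the $a_{j,i}$ contains $\phi(1/\zeta)h_{[j]}(z)$ for every $z$ with $z^{2^j}=\zeta$. Let $Y$ be the Zariski closure of the filters $h(X)$, $X\in\Omega$. It is irreducible, since $\Omega$ is connected, and has dimension at least $d$. Its points satisfy the orthogonality relations
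$$g(1)=2,\qquad g(z)g(1/z)+g(-z)g(-1/z)=4,$$
so they have no pair of zeros $\pm z\ne0$. Lemma 7 now proves the claim.

*Step 4: a determinant bound.* Take $r\le cj^d$ independent entries $W(v_1),\dots,W(v_r)$ of depth $j$. Fix a rational point $X_0\in\Omega$, independently of $j$.

A nonzero linear combination of these entries has the form $P(X,\omega(X))/Q(X)^{j+2}$, with $\deg P\le Cj$. Take the resultant in $T$ of $P$ and the complex irreducible factor of $G$ that vanishes on the branch. It is a nonzero polynomial in $X$ of degree at most $Cj$, and it is a holomorphic multiple of $P(X,\omega(X))$. The combination therefore vanishes at $X_0$ to order at most $Cj$.

It follows that we can select $r$ Taylor coefficients at $X_0$, of orders at most $Cj$, on which the chosen entries remain independent. They define an additive map $\Lambda$ from the ring generated by the generators to $\mathbb R^r$, with
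$$\mathcal D=\det\big(\Lambda W(v_1),\dots,\Lambda W(v_r)\big)\ne0.$$

The Taylor coefficients of the generators lie in the fixed number field $\mathbb Q(\omega(X_0))$. By Eisenstein's theorem, there is a positive integer $e$ such that $e^{1+|\alpha|}$ times each coefficient of multi-order $\alpha$ is an algebraic integer. (At a simple root, as here, this follows directly from the implicit function recursion.) The conjugate series come from other simple roots of $G(X_0,\cdot)$, so they all converge near $X_0$.

Each $W(v_i)$ is an integer polynomial in the generators of degree $j+2$ and norm at most $(L+1)^{j+2}$. By Cauchy's estimates, the elements of the determinant have all conjugates bounded by $\exp(Cj)$. They also have a common denominator of that size. Since $r!\le\exp(Crj)$, taking the norm of $\mathcal D$ to $\mathbb Q$ gives
$$|\mathcal D|\ge\exp(-Crj).\tag{13}$$

*Step 5: counting.* Let $J\ge j$, and let $\Gamma\subset\mathbb R^r$ be the polygonal path through the points $\Lambda W(2^{-J}i)$, $|i|\le L2^J$, taken in order. It contains the origin and all the points $\Lambda W(v_i)$. By Step 2 and Cauchy's estimates, its steps have length at most $\delta=\exp(Cj)\,2^{-J/j_0}$ in the maximum norm.

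We use a theorem of Banakh, Jabłońska and Jabłoński [13, Th. 4]. If $r$ continua in $\mathbb R^r$ contain the origin, and the $i$th contains a vector $u_i$, with $u_1,\dots,u_r$ linearly independent, then their Minkowski sum has volume at least $|\det(u_1,\dots,u_r)|$. Hence the $r$-fold sum $\Gamma+\dots+\Gamma$ has volume at least $|\mathcal D|$.

This set is covered by the cubes of side $2r\delta$ centered at sums of $r$ vertices. By (13), the number of distinct such sums is at least
$$\frac{|\mathcal D|}{(2r\delta)^r}\ge\exp\Big\{r\Big(\frac{J\ln2}{j_0}-Cj\Big)\Big\}.$$
Since $\Lambda$ is additive, distinct sums of vertices come from distinct sums of entries. Taking $j=\lfloor\sigma J\rfloor$, with a small fixed $\sigma>0$, proves the lemma. ∎

**Proof of Proposition 3.** Apply Lemma 8 with $r=\lfloor\min(cJ^d,n)\rfloor$. All the sums lie in $[-Cr,Cr]$, so two of them have a difference $D_0$ with
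$$0<|D_0|\le e^{-crJ}.$$
By (10), $D_0$ is itself a sum of at most $Cr\le N$ entries of depth $J$, one of which has modulus at least $c$. Thus (9) gives
$$\mathcal R_q(x)\ge c_q\exp\{(cq-C)rJ-Cn\}.$$
Take $q_0=2C/c$, and note that $rJ\ge c\min(H^{d+1},nH)$. ∎
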